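# Drive As You Read: Enumerating the Legs of a Traveling Salesperson Tour

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that has to visit every vertex of a network can start before planning is finished only if its plan arrives in travel order. We study how much longer the tour becomes under this requirement. An algorithm has *lookahead* $L$ if it reads at most $Lk$ adjacency lists before it irrevocably emits the $k$th leg of the tour.

Our main results concern strongly connected directed graphs with $n$ vertices, nonnegative weights and a given start vertex. Lookahead $1$ is online graph exploration, where the optimal approximation ratio is known to be $\Theta(n)$. We show that lookahead $1+\varepsilon$, for $0<\varepsilon\le1$, already allows ratio $O(\log^2 n/\varepsilon)$. For fixed $\gamma>0$ and $\log^{1+\gamma}n\le L\le n$, the optimal ratio is $\Theta(\log n/\log L)$. These bounds restrict input access, not computation. In polynomial total time we obtain ratio $O(\log^4 n/\varepsilon)$, and the same tight bound for $L\ge\log^{3+\gamma}n$. For superpolylogarithmic and subpolynomial $L$, the optimal ratio is $(1\pm o(1))\log n/\log L$. The algorithms are deterministic, and the lower bounds allow randomization.

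For undirected graphs of maximum degree $\Delta$ and a uniformly random start vertex, we also bound computation. Any $\rho$-approximation with total time $\mathcal T$ yields an enumeration with expected ratio $\rho+\varepsilon$, no preprocessing, and delay in $O(\Delta\log^2 n/\varepsilon^2+\mathcal T/(\varepsilon n))$.

## 1 Introduction

When information about a network is expensive to obtain, it pays to execute the first parts of a plan while the rest is still being computed. Casel and Neubert [7] studied this idea for spanning trees, whose edges they emit one at a time with small delay. They showed that this works unless the graph is both directed and weighted, or is directed and has no given root. In those cases, even the first edge requires reading a constant fraction of the input.

One of their motivating applications is coverage planning, where a robot travels around a spanning tree [1]. Such a robot cannot use a tree edge at the far end of the network. It needs the next part of its own route. Accordingly, Casel and Neubert ask what remains possible under further requirements on the output, in particular on its order.

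What does it cost to deliver the route itself, in the order in which it is driven? We answer this question for the traveling salesperson problem (TSP). The solution parts are the *legs* of a tour, each leading to one new vertex. We compare the emitted tour with an optimal one. Besides delay, we consider the *lookahead* $L$, the number of adjacency lists that may be read per emitted leg. Lookahead measures the same resource as the adversary arguments in [7].

### Our Contribution

Table 1 summarizes the results. All weights are nonnegative.

- For **directed graphs**, any constant fraction of additional reads reduces the approximation ratio from linear to polylogarithmic (Theorem 7).
- We determine the **tradeoff between lookahead and tour length** in directed graphs. It is $\Theta(\log n/\log L)$ once $L$ is slightly larger than $\log n$. We also find the leading constant when $L$ is superpolylogarithmic and subpolynomial (Corollary 10). Thus weighted directed graphs, where exact spanning trees cannot be emitted early, admit useful early emission of approximate tours.
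- For **undirected graphs with a random start**, travel order is almost free. Any TSP approximation can be made to emit its tour with small delay, losing an additive $\varepsilon$ in the expected ratio (Theorem 3). This fails for a worst-case start (Theorem 1).

**Table 1.** Approximation ratios for enumerating a tour in travel order. Only the second row bounds the computation between outputs. In polynomial total time, $\log^2n$ becomes $\log^4n$ in the fourth row, and the fifth row needs $L\ge\log^{3+\gamma}n$.

| Problem variant | Lower bound | Upper bound |
|---|---|---|
| Undirected, given start | $13/12-o(1)$ for $L\in o(n)$ | $O(1)$ for $L=1$ [4] |
| Undirected, random start | | $\rho+\varepsilon$ in expectation, delay $O(\frac{\Delta\log^2n}{\varepsilon^2}+\frac{\mathcal T}{\varepsilon n})$ |
| Directed, given start, $L=1$ | $\Omega(n)$ [10] | $n-1$ [10] |
| Directed, given start, $1+n^{-1/2}\le L\le n$ | $\Omega(\frac{\log n}{\log L})$ | $O(\log n+\frac{\log^2n}{L-1})$ |
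| Directed, given start, $\log^{1+\gamma}n\le L\le n$ | $\Omega(\frac{\log n}{\log L})$ | $O(\frac{\log n}{\log L})$ |
| Directed, given start, $\log^{\omega(1)}n\le L\le n^{o(1)}$ | $(1-o(1))\frac{\log n}{\log L}$ | $(1+o(1))\frac{\log n}{\log L}$ |

Our main tool is a local search that finds a short directed walk through many vertices while reading few others. In an undirected graph, one can grow part of a minimum spanning tree and walk around it. In a directed graph, the way back from a vertex may be expensive, or may lead through unread territory. Our search backtracks, and later reuses abandoned vertices to pay for longer steps. A covering argument along the unknown optimal tour bounds the number of vertices that stay abandoned.

We use the enumeration framework of [6, 7]. The closest other work is on *online graph exploration* [12], where an agent reads an adjacency list only on arriving at its vertex. For undirected graphs, the nearest neighbor rule has ratio $O(\log n)$ [15]. After sublogarithmic bounds by Baligács [3] and Klimm [13], Baligács, Coester and Zbysiński [4] recently obtained a constant ratio. Deterministic exploration cannot beat ratio $4$ [2]. This model does not restrict the computation between moves.

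For directed graphs, Foerster and Wattenhofer [10] proved that the deterministic ratio is exactly $n-1$ and that the randomized ratio is at least $n/4$. With lookahead $L$, one can follow the nearest neighbor rule for $n/L$ legs and then solve the rest offline. This gives ratio $n/L+O(1)$, and we know of no better earlier bound. Exploration has also been studied with advice [5] and with predictions [9]. There, the extra information comes from an outside source. Our algorithms have to find it in the input.

## 2 Preliminaries and Techniques

We first fix the model and then describe the techniques shared by several proofs.

### 2.1 Graph Notation and Data Structure

The input is a connected undirected graph or a strongly connected directed graph. It has vertex set $\{1,\dots,n\}$ with known $n\ge2$, and $m$ edges with nonnegative weights. As in [7], it is given by adjacency lists, which in the directed case contain the outgoing edges. To *probe* a vertex is to access its list or its degree. Any vertex may be probed at any time.

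We write $d(u,v)$ for the distance from $u$ to $v$ and $\Delta$ for the maximum degree. Logarithms are binary, and $h=\lfloor\log n\rfloor+1$. For delay bounds, adding, subtracting and comparing weights takes constant time. For statements about polynomial time, weights and parameters are rational numbers in binary.

### 2.2 Tours

A *tour* is a closed walk that visits all vertices, and $\mathrm{OPT}$ is the length of a shortest tour. Every distance is at most $\mathrm{OPT}$. In undirected graphs, so is the weight of a minimum spanning tree (MST).

For directed graphs we use two deterministic polynomial-time algorithms as black boxes.

- **Asymmetric TSP** [16]. Given the whole graph, one can compute a tour of length $O(\mathrm{OPT})$.
- **Directed orienteering** [8, 14]. Given a directed graph, a vertex $y$, a vertex set $Z$ and a budget, one can compute a walk from $y$ within the budget that contains at least a $1/\alpha$ fraction of the maximum possible number of vertices of $Z$, where $\alpha\in O(\log^2n)$.

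Orienteering is usually stated with a prescribed endpoint and with all vertices counting. Our version follows by taking the shortest-path metric on $Z\cup\{y\}$ and trying every endpoint, which loses at most a factor of two. We keep $\alpha$ as a parameter. Without a limit on computation, exhaustive search gives $\alpha=1$.

### 2.3 Enumeration of Solution Parts

An algorithm *enumerates a tour* from $s$ if it emits walks $W_1,\dots,W_n$ in this order, where the *leg* $W_k$ leads from $v_k$ to $v_{k+1}$, the vertices $v_1,\dots,v_n$ are distinct, and $v_1=v_{n+1}=s$. A leg may pass through any vertex, but may use only edges that the algorithm has read. Just before $W_k$ is emitted, we call $v_1,\dots,v_k$ *served* and $v_k$ the *current position*. The *ratio* is the total length of the legs divided by $\mathrm{OPT}$.

The *delay* is the maximum number of computation steps spent on emitting the next leg. *Preprocessing* is additional time before the first leg. A leg is handed over as a pointer to its list of edges, and the time for building that list is counted.

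An algorithm has *lookahead* $L\ge1$ if, in every run and for every $k$, it has probed at most $Lk$ distinct vertices when it emits $W_k$. Preprocessing $p$ and delay $D$ imply lookahead at most $p+D$, so our lower bounds also apply to delay. Conversely, by holding legs back, an algorithm with lookahead $L$ needs at most $\lceil L\rceil$ probes between consecutive outputs.

In a directed graph, all of $v_1,\dots,v_k$ have been probed when $W_k$ is emitted, since each starts a leg. Lookahead $1$ allows no further probe and is therefore online exploration.

### 2.4 Amortized Analysis for Upper Bounds

Our algorithms follow the three phases of [7].

1. **Credit Accumulation.** Find short walks through growing numbers of vertices. Their legs pay for the search for the next walk.
2. **Extension.** Once the whole graph can be read, compute a tour offline.
3. **Output Finalization.** Follow this tour, serve the remaining vertices, and return to $s$.

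In directed graphs, the last two phases add length $O(\mathrm{OPT})$ by [16]. We refer to them together as *finishing*.

### 2.5 Proof Techniques for Lower Bounds

We hide important edges at random positions in long paths or cycles of weight zero. Until the algorithm probes such a position, its decisions do not depend on the hidden edges. We bound the expected length for each fixed choice of the algorithm's random bits. Averaging then yields one graph on which the randomized algorithm has at least this expected length.

## 3 Theoretical Results

We treat undirected graphs first and then turn to the main results on directed graphs.

### 3.1 Undirected Tours

From a worst-case start, even the first leg can cause a constant loss.

**Theorem 1.** *On undirected graphs with a given start, every randomized algorithm with lookahead $L\in o(n)$ has worst-case expected ratio at least $13/12-o(1)$.*

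*Proof.* Split the vertices other than $s$ into three paths of almost equal size with edges of weight zero. Join $s$ to the first vertex of each path by an edge of weight one. Choose a *middle* path uniformly at random. Join it to each of the other two paths by an edge of weight one with uniformly random endpoints.

Contracting the paths gives the complete graph on four vertices minus one edge. Hence $\mathrm{OPT}=4$, and every tour whose first edge leads to the middle path has length at least $5$.

The first $L$ probes find a random edge with probability $O(L/n)$. If they find none, the first edge of the tour is a fixed one. It therefore leads to the middle path with probability at least $1/3-o(1)$, and the expected length is at least $13/3-o(1)$. ∎

A typical start is much better. Let $r_M(s)$ be the distance from $s$ to its $M$th nearest vertex, counting $s$ as the first. Order the vertices cyclically along an optimal tour. The part of the tour from $s$ through the next $M-1$ vertices has average length $(M-1)\mathrm{OPT}/n$. For uniformly random $s$, this gives

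$$\mathbb E[r_M(s)]\le \frac Mn\,\mathrm{OPT}.\tag{1}$$

We measure work in *units* of $O(\Delta\log n)$ steps. One unit suffices to process one vertex in Dijkstra's or Prim's algorithm. We use balanced search trees as dictionaries and priority queues, so no initialization is needed. The next lemma uses truncated runs of Prim's algorithm, similar to those of Fredman and Tarjan [11].

**Lemma 2.** *Given $s$ and integers $2\le N\le M\le n$, one can compute in $O(M)$ units a closed walk from $s$ that has $O(M)$ edges, visits at least $N$ vertices, and has length at most $2r_M(s)+6N\cdot\mathrm{OPT}/M$.*

*Proof.* Find the set $A$ of the $M$ vertices nearest to $s$ with Dijkstra's algorithm. Break ties between edge weights consistently, so that the MST is unique.

We grow a forest $F$, initially empty. While $F$ has fewer than $M$ vertices, pick a *root* in $A$ outside $F$. Run Prim's algorithm from it until the new tree has $N$ vertices or selects an edge into $F$. Add the vertices and edges of this run to $F$.

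By the cut property, $F$ is part of the MST, so its weight $w(F)$ is at most $\mathrm{OPT}$. Every component of $F$ has at least $N$ vertices. In the end, $F$ has between $M$ and $2M$ vertices.

For $v\in F$, let $\omega(v)$ be the total weight selected by the run that added $v$. A run adds at most $N$ vertices, so $\sum_v\omega(v)\le Nw(F)$.

Next, take a closed depth-first traversal of each component and order its vertices cyclically by first visit. Let $\tau(v)$ be the length of the part of the traversal from $v$ through the next $N-1$ vertices. Then $\sum_v\tau(v)\le2Nw(F)$.

Using prefix sums, find a vertex $v$ with $\omega(v)+\tau(v)\le3N\cdot\mathrm{OPT}/M$. Walk from $s$ to the root of the run that added $v$, inside that run to $v$, and along the traversal through the next $N-1$ vertices. Then retrace these steps. This walk has all the claimed properties. ∎

**Theorem 3.** *Suppose an algorithm computes the edge sequence of a tour of length at most $\rho\cdot\mathrm{OPT}$ in undirected graphs in time $\mathcal T\ge n$, where $\mathcal T$ is computable from $n$ and $m$ in $O(n)$ steps. Let $0<\varepsilon\le1$. From a uniformly random start, a tour of expected length at most $(\rho+\varepsilon)\mathrm{OPT}$ can be enumerated without preprocessing and with worst-case delay in*

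$$O\!\left(\frac{\Delta\log^2n}{\varepsilon^2}+\frac{\mathcal T}{\varepsilon n}\right).$$

*Proof.* Put $\delta=\varepsilon/14$ and $K=\lceil h/\delta\rceil$. We concatenate closed walks from $s$ and cut the result into legs at first visits.

**Phase 1: Credit Accumulation.** For $N=2,4,8,\dots$, as long as $KN\le\delta n$, append the walk of Lemma 2 with $M=KN$. Let $N^*$ be the last value used, or $1$ if there is none. Then $\delta n<2KN^*$.

Now compute the whole MST in $O(n)$ units, together with a closed depth-first traversal that does not depend on $s$. Append the walk that follows this traversal from $s$ through the next $\lceil\delta n\rceil-1$ vertices in cyclic first-visit order and then retraces its steps.

**Phase 2: Extension.** Run the given algorithm and append its tour, rotated to start at $s$.

**Phase 3: Output Finalization.** Emit all remaining legs.

**Tour Length.** There are at most $h$ calls to Lemma 2, and their values of $M$ sum to at most $2\delta n$. By (1), their walks have expected total length at most $(4\delta+6h/K)\mathrm{OPT}\le10\delta\,\mathrm{OPT}$. The averaging used for (1) also shows that the walk along the MST has expected length at most $4\delta\,\mathrm{OPT}$. The total is at most $(\rho+14\delta)\mathrm{OPT}$.

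**Time Complexity.** The first call takes $O(K)$ units. After the call with parameter $N$, at least $N-1$ legs are complete. We release legs $N/2,\dots,N-1$ at even intervals, counted in units, during the next computation.

If that computation is another call, each interval has $O(K)$ units. If it is the MST computation, each has $O(n/N^*)\subseteq O(K/\delta)$ units. This bound also covers the case $N^*=1$.

During Phase 2, we release legs $N^*,\dots,\lceil\delta n\rceil-1$. They divide its $O(\mathcal T)$ steps into at least $\delta n/2$ intervals. The claimed delay follows. ∎

For example, doubling an MST gives expected ratio $2+\varepsilon$ with delay in $O(\Delta\log^2n/\varepsilon^2)$.

### 3.2 A Lower Bound for Directed Tours

From now on, the graph is directed and the start is given. We adapt an idea from the lower bounds for directed exploration [10]: a wrong turn forces the agent to pay for an expensive edge again. To defeat lookahead, we hide the outcome of each turn in a cycle that is too long to inspect.

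**Theorem 4.** *Let $1+n^{-1/2}\le L\le n$. Every randomized algorithm with lookahead $L$ has expected ratio $\Omega(\log n/\log L)$ on some directed graph with $n$ vertices, out-degree at most two and weights in $\{0,1\}$. If $L\to\infty$ and $L=n^{o(1)}$, the bound is $(1-o(1))\log n/\log L$.*

*Proof.* For an integer $b\ge4$, define

$$m_1=b+1,\qquad n_i=\lceil b(L-1)m_i\rceil+1,\qquad m_{i+1}=m_i+bn_i+b.$$

Let $K$ be maximal with $m_{K+1}\le n$. We show that the expected ratio is at least

$$1+(1-2/b)(K-1).\tag{2}$$

This is trivial for $K\le1$, so assume $K\ge2$.

**Construction.** Stage $i\in\{1,\dots,K\}$ consists of a *fork* and $b$ *rings*. The fork is a directed cycle on $b$ vertices, and each ring is a directed cycle on $n_i$ vertices. Every cycle has a fixed entry vertex, where all edges from outside arrive. The $t$th vertex of the fork has an edge to the $t$th ring. All vertices other than $s$ and those of the stages form a directed *padding path*.

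In each ring, a uniformly random vertex is the *exit* and has one additional outgoing edge. In each stage, a uniformly random ring is *good* and the others are *bad*. All these choices are independent.

The exit of a good ring leads to the next fork, or to the padding path in stage $K$. Order the bad rings by decreasing stage, and by index within a stage. The padding path leads to the first bad ring. The exit of each bad ring leads to the next one, and the last leads to $s$.

Finally, $s$ has an edge of weight one to the first fork. All other weights are zero. One closed walk covers the forks and good rings, the padding path, and the bad rings, in this order. Thus $\mathrm{OPT}=1$.

**Cost of a Wrong Turn.** Suppose the first ring of stage $i$ that the tour enters is bad. From there, the tour can only continue through bad rings to $s$. It must use the edge of weight one again before it reaches the good ring of stage $i$, and hence before it enters stage $i+1$. Different stages with this property therefore cause different additional payments.

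**Probability of a Wrong Turn.** Fix $i<K$, and let $W_k$ be the first leg that enters a ring of stage $i$. All earlier legs stay within $s$, the first $i$ forks, and the rings of earlier stages. These are $m_i$ vertices, so $k\le m_i$. The $k$ served vertices have all been probed. When $W_k$ is emitted, at most $(L-1)m_i$ vertices in the rings of stages $i$ and $i+1$ have therefore been probed.

Condition on all random choices except the good ring of stage $i$ and the exit positions in stages $i$ and $i+1$. Only the adjacency lists of these exits can reveal which ring of stage $i$ is good.

Consider the run up to $W_k$ in which every probe in these rings finds no exit. It probes a fixed set $Q$ of at most $(L-1)m_i$ of their vertices and enters a fixed ring of stage $i$. The actual run coincides with it unless $Q$ contains an exit. Since $n_{i+1}\ge n_i$, this has probability at most $|Q|/n_i\le1/b$. The fixed ring is good with probability $1/b$. Thus stage $i$ causes an additional payment with probability at least $1-2/b$, which proves (2).

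**Choice of Parameters.** Put $a=b^2(L-1)$. Then $m_{i+1}\le(1+a)m_i+3b$, and so $m_{i+1}\le(1+a)^i(b+1+3b/a)$. As $m_{K+2}>n$, we obtain

$$K+1>\frac{\log n-\log(b+1+3b/a)}{\log(1+a)}.$$

For the first claim, take $b=4$. Then $1+a\le L^{16}$ and $b+1+3b/a\le5+\sqrt n$, and (2) equals $(K+1)/2$.

For the second claim, take $b=\lceil\log L\rceil$. Then $1+a\le L^{1+o(1)}$, $b+1+3b/a=n^{o(1)}$ and $2/b\to0$. ∎

### 3.3 Finding Short Directed Walks Locally

Both directed algorithms use the following search. Its parameter $\lambda>0$ is a price per collected vertex.

A depth-first search with steps of length at most $\lambda$ keeps a short walk on its stack. However, it may abandon far more vertices than it keeps. If it abandons many more than $\mathrm{OPT}/\lambda$, some of them must lie close together on an optimal tour. They then form a short walk, and collecting them again can pay for a longer step. We apply this idea at all scales.

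The *targets* are the unserved vertices, and $x$ is the current position. At the start of a search, all targets are *untouched*, even those probed by an earlier search. A touched target $v$ has a *level* $\ell(v)\ge0$, which never decreases.

The search maintains a stack, initially empty. An entry is either *active*, in which case it is a pair $(v,j)$ of a target and a level, or *passive*, in which case it is just a target. A vertex may occur in several entries. The search repeats Algorithm 1, but only while an untouched target exists.

---

**Algorithm 1: One operation of the search**

Probe all served or touched vertices that have not been probed yet. Then apply the first rule that fits.

1. **Seed.** If the stack is empty, touch the untouched target $u$ nearest to $x$. Set $\ell(u)=0$ and push $(u,0)$.
2. **Skip.** If the top entry is passive, pop it.

In the remaining rules, the top entry is $(y,j)$.

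3. **Advance.** If the untouched target $u$ nearest to $y$ has $d(y,u)\le\lambda2^j$, touch it. Set $\ell(u)=0$ and push $(u,0)$.
4. **Recycle.** Run orienteering from $y$ with budget $\lambda2^j$, where $Z$ is the set of touched targets of level at most $j$. This rule fits if the returned walk contains at least $2^{j+1}$ vertices of $Z$. Among these, choose $z_1,\dots,z_{2^j}$, in order of first visit, so that either all or none of them are on the stack.
   - **(a)** If all are on the stack, raise each to level $j+1$ and push $(z_1,j+1),\dots,(z_{2^j},j+1)$.
   - **(b)** If none is on the stack, push $z_1,\dots,z_{2^j-1}$ as passive entries. Raise only $z_{2^j}$ to level $j+1$ and push $(z_{2^j},j+1)$.
5. **Retire.** Otherwise, pop $(y,j)$.

---

The rules need no further probes. Dijkstra's algorithm finds the nearest untouched target by scanning only served and touched vertices. If rule 4 is reached, every vertex within distance $\lambda2^j$ of $y$ is served or touched, so the whole orienteering instance is known.

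Reaching level $j+1$ requires $2^{j+1}$ distinct vertices, so all levels lie in $\{0,\dots,h-1\}$. Each pushing operation creates an active entry that has not occurred before. Hence there are at most $nh$ pushing operations, and polynomially many operations overall.

We call the entries pushed by one operation a *batch*. Consecutive stack entries are joined by the path from rule 3 or by a piece of the walk from rule 4. Together, these pieces form the *stack walk* from the bottom entry to the top entry.

Between operations, we may *flush* the stack. To do so, take the shortest path from $x$ to the bottom entry, followed by the stack walk. Cut this walk at the first entry of each stack vertex, and emit the pieces that end there as legs. All stack vertices become served and cease to be targets. The stack is emptied, $x$ is updated, and the remaining targets keep their status and levels.

A touched target that is not on the stack is *dropped*. The next two lemmas hold between any two operations, with or without earlier flushes.

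**Lemma 5.** *If the entries below the top batch contain $k$ distinct vertices, then the stack walk has length at most $2\lambda hk$.*

*Proof.* The *backers* of a batch are the vertices it contained when it was pushed. Its *level* is that of its active entries. A batch of level $j$ has at least $2^{j-1}$ backers.

Consider a batch $B$ of level $j$ below the top batch. The batch directly above it was pushed while an active entry $(y,j)$ of $B$ was on top, and this entry is still present. The stack walk from $y$ through that next batch has length at most $\lambda2^j$. We pay for it by charging $2\lambda$ to each backer of $B$.

All backers of $B$ still occur below the top batch. If $B$ came from rule 4(a), they have entries below $B$. Otherwise, the only active entry of $B$ is its last one, so all of $B$ is still present.

It remains to bound the number of charges to a vertex $v$. Each batch from rule 4(a) that $v$ backs raised its level, so there are at most $h-1$ such batches. Any other batch backed by $v$ was pushed when $v$ was not on the stack. Two such batches cannot both be charged, since the lower one contained $v$ when the upper one was pushed. Hence $v$ is charged at most $h$ times. ∎

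**Lemma 6.** *At most $8\alpha\cdot\mathrm{OPT}/\lambda$ targets are dropped.*

*Proof.* Let $y$ be dropped, let $j=\ell(y)$, and put $r(y)=\lambda2^j$. The entry $(y,j)$ was pushed when $y$ received level $j$. It was not removed by a flush, since $y$ is still a target. It was therefore retired.

At that time, an untouched target existed, but none was within distance $r(y)$ of $y$. In particular, $r(y)<\mathrm{OPT}$. Since rule 4 did not fit, the following held:

$$\text{Every walk from $y$ of length at most $r(y)$ contains fewer than $2\alpha\, r(y)/\lambda$ targets of level at most $j$.}\tag{3}$$

Statement (3) still holds now. All targets on such walks were already touched, levels only increase, and the set of targets only shrinks.

Fix an optimal tour and order the vertices by their first occurrence on it. Let $\operatorname{pos}(v)\in[0,\mathrm{OPT}]$ be the length of the tour up to that occurrence of $v$. For dropped vertices $y$ and $v$, say that $y$ *covers* $v$ if $v$ equals or follows $y$, and

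$$\operatorname{pos}(v)\le\operatorname{pos}(y)+r(y)\qquad\text{and}\qquad\ell(v)\le\ell(y).$$

Applying (3) to a piece of the optimal tour shows that $y$ covers fewer than $2\alpha\,r(y)/\lambda$ vertices.

Go through the dropped vertices in order, and select each one that is not covered by an earlier selected vertex. Let $y_1,\dots,y_c$ be the selection. Together, these vertices cover all dropped vertices.

Call $y_i$ *terminal* if $i=c$ or $\operatorname{pos}(y_{i+1})>\operatorname{pos}(y_i)+r(y_i)$. For a terminal $y_i$ with $i<c$, we have $r(y_i)<\operatorname{pos}(y_{i+1})-\operatorname{pos}(y_i)$. Since also $r(y_c)<\mathrm{OPT}$, the radii of the terminal vertices sum to at most $2\,\mathrm{OPT}$.

If $y_i$ is not terminal, it can fail to cover $y_{i+1}$ only because $\ell(y_{i+1})>\ell(y_i)$. Hence $r(y_{i+1})\ge2r(y_i)$. The radii thus grow geometrically up to the next terminal vertex, and $\sum_ir(y_i)\le4\,\mathrm{OPT}$.

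The number of dropped vertices is therefore at most $(2\alpha/\lambda)\sum_ir(y_i)\le8\alpha\cdot\mathrm{OPT}/\lambda$. ∎

### 3.4 Enumerating Directed Tours

The right price $\lambda$ depends on $\mathrm{OPT}$, which is unknown. By Lemma 6, a search that drops too many vertices proves that a guess for $\mathrm{OPT}$ was too small. We first use this to handle lookahead arbitrarily close to one.

**Theorem 7.** *For every $\varepsilon>0$, a tour of a directed graph can be enumerated deterministically from a given start with lookahead $1+\varepsilon$ and ratio*

$$O\!\left(\log n+\frac{\alpha\log^2n}{\varepsilon}\right).$$

*Here $\alpha=1$ with unrestricted computation, and $\alpha\in O(\log^2n)$ in polynomial total time.*

*Proof.* As long as the nearest unserved vertex is at distance zero, serve it. This probes only served vertices. If no unserved vertex remains, finish. Otherwise, the distance to the nearest one is our first guess $g$, and $0<g\le\mathrm{OPT}$.

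The algorithm now works in *epochs* and doubles $g$ after each. An epoch consists of *rounds* with parameters $N=1,2,4,\dots$. Each round starts a new search with

$$\lambda=\frac{64\alpha g}{\varepsilon N},\qquad q=\left\lfloor\frac{\varepsilon(N-1)}4\right\rfloor,\qquad p=\min(q,N).$$

Before each operation, it applies the following rules in order.

1. If the stack contains more than $p$ distinct vertices, flush it. If the round has now served at least $N$ vertices, start the next round.
2. If more than $q$ targets are dropped, end the epoch.
3. If no untouched target remains, finish.
4. If the stack is empty and the nearest untouched target is farther than $g$ from $x$, end the epoch.

**Guesses.** An epoch is ended only if $\mathrm{OPT}>g$. This is immediate for the last rule. A round with $N=1$ flushes after its first operation and drops nothing. If $N\ge2$ and $\mathrm{OPT}\le g$, Lemma 6 bounds the number of dropped targets by $\varepsilon N/8\le\varepsilon(N-1)/4$, and hence by $q$.

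All guesses are therefore below $2\,\mathrm{OPT}$, and they sum to at most $4\,\mathrm{OPT}$. Their number is polynomial in the input size. Round $N$ starts only after its epoch has served at least $N-1$ vertices, so each epoch has at most $h$ rounds. With polynomial-time orienteering, the total time is thus polynomial.

**Lookahead.** Probes occur only at the start of an operation or when finishing. At these moments, the current search has at most $p+q\le2q$ touched targets. Thus each past or current round accounts for at most $2q$ vertices that are probed but not served.

Let $N^*$ be the parameter of the latest round of some epoch. The rounds of that epoch account for at most

$$\sum_{N=1,2,4,\dots,N^*}\frac{\varepsilon(N-1)}2\le\varepsilon(N^*-1)$$

such vertices. Its earlier rounds have served at least $N^*-1$ vertices. Summing over the epochs, at most $\varepsilon k$ unserved vertices have been probed when $k$ vertices are served.

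**Tour Length.** A flush directly follows a push. The entries below the top batch therefore contain at most $p$ distinct vertices. By Lemma 5, the flush emits length at most $g+2\lambda hp$.

A round has $f\le\lceil N/(p+1)\rceil$ flushes. Since $p+1\ge\min(\varepsilon N/8,N)$, we have $f\le2+8/\varepsilon$. Also $fp\le2N$. The round thus emits length at most

$$(2+8/\varepsilon)g+4\lambda hN=\left(2+\frac{8+256\alpha h}{\varepsilon}\right)g.$$

Summing over at most $h$ rounds per epoch and over all guesses gives the claim. Finishing adds only $O(\mathrm{OPT})$. ∎

With larger lookahead, we can afford to drop most touched vertices. The stack walk then becomes negligible compared with the path that leads to it.

**Lemma 8.** *For $0<\eta\le1$ there is a value $P\in O(\alpha\log n\log\log n/\eta)$ with the following property. For any current position, set of targets and $N\le n$, a deterministic procedure touches at most $PN$ targets and either has touched all targets, or finds a walk from the current position through $N$ distinct targets of length at most $(1+\eta)\mathrm{OPT}$. It probes only served and touched vertices.*

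*Proof.* For a guess $g>0$, run a new search with $\lambda=\eta g/(4hN)$ and without flushes. The run *succeeds* as soon as the stack contains at least $N$ distinct vertices. Otherwise, it *fails* as soon as more than $N+8\alpha g/\lambda$ targets are touched. Each run touches $O(\alpha hN/\eta)$ targets. If at any point all targets have been touched, the whole procedure stops.

On failure, more than $8\alpha g/\lambda$ targets are dropped, so $\mathrm{OPT}>g$ by Lemma 6. On success, fewer than $N$ distinct vertices lie below the top batch. By Lemma 5, the path to the bottom entry and the stack walk have total length at most $\mathrm{OPT}+\eta g/2$. It thus suffices to find a successful guess $g\le2\,\mathrm{OPT}$.

To limit the range of guesses, first simulate $N$ steps of the nearest neighbor rule on the targets. This touches $N$ targets. Let $\beta\le\mathrm{OPT}$ be the length of the longest step. The simulated walk has length at most $N\beta$, and we return it if $\beta=0$.

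Otherwise, consider the guesses $g_i=2^i\beta$ for $0\le i\le\lceil\log N\rceil$.

- If $g_0$ succeeds, use it.
- If the largest guess fails, then $N\beta<\mathrm{OPT}$, and we return the simulated walk.
- In the remaining case, binary search finds an index $i$ such that $g_{i-1}$ fails and $g_i$ succeeds. Then $g_i<2\,\mathrm{OPT}$.

The binary search only maintains a failing lower end and a successful upper end, so it needs no monotonicity. It uses $O(\log\log n)$ runs. ∎

**Theorem 9.** *Let $0<\eta\le1$, let $P\ge1$ be as in Lemma 8, and let $4P\le L\le n$. A tour of a directed graph can be enumerated deterministically from a given start with lookahead $L$ and ratio at most*

$$(1+\eta)\,\frac{\log n}{\log\lfloor L/(2P)\rfloor}+O(1).$$

*With polynomial-time orienteering, the total time is polynomial.*

*Proof.* Put $\Gamma=\lfloor L/(2P)\rfloor\ge2$. In round $i=1,2,\dots$, let $k$ be the number of served vertices. If $Lk\ge n$, finish. Otherwise, apply Lemma 8 with $N=\Gamma^i$. If the procedure touches all targets, finish. If it returns a walk, emit the legs to $N$ distinct targets on it.

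**Lookahead.** At the start of round $i$, we have $k\ge\Gamma^{i-1}$. Up to the end of its call to Lemma 8, the vertex $s$ and all touched vertices number at most

$$1+P\sum_{j=1}^i\Gamma^j\le2P\Gamma^i\le Lk.$$

No other vertex has been probed. If all targets were touched, this count includes every vertex of the graph, so finishing is allowed in that case too.

**Tour Length.** Round $i$ calls Lemma 8 only if $\Gamma^i\le Lk<n$. Hence at most $\log n/\log\Gamma$ rounds emit a walk, and each emits length at most $(1+\eta)\mathrm{OPT}$. Finishing adds $O(\mathrm{OPT})$. ∎

Together with the lower bound, this gives the tradeoff between lookahead and tour length.

**Corollary 10.** *Consider strongly connected directed graphs with nonnegative weights and a given start, and fix $\gamma>0$. The following statements hold for both deterministic and randomized algorithms.*

1. *For $\log^{1+\gamma}n\le L\le n$, the optimal ratio with lookahead $L$ is $\Theta(\log n/\log L)$. For $L\ge\log^{3+\gamma}n$, this order is achieved in polynomial total time.*
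2. *If $\log L/\log\log n\to\infty$ and $L=n^{o(1)}$, the optimal ratio is $(1\pm o(1))\log n/\log L$. This is achieved in polynomial total time.*
3. *For all $1+n^{-1/2}\le L\le n$, the optimal ratio is in $\Omega(\log n/\log L)$ and in $O(\log^2n/\log L)$.*

*Proof.* The lower bounds are Theorem 4. Apply Theorem 9 with $\eta=1/\lceil\log\log n\rceil$. Then $P\le\log^{1+o(1)}n$ with exact orienteering, and $P\le\log^{3+o(1)}n$ in polynomial time.

In the ranges of the first statement, $\log\lfloor L/(2P)\rfloor\in\Omega(\log L)$. In the range of the second, it equals $(1-o(1))\log L$.

The third statement follows from the first for $L\ge\log^2n$. For smaller $L$, use Theorem 7 with $\alpha=1$ and the fact that $\log L\in O(L-1)$. ∎

## 4 Conclusions and Future Work

We determined the price of emitting a directed tour in travel order up to a constant factor for $\log^{1+\gamma}n\le L\le n$, and up to a logarithmic factor down to $L=1+n^{-1/2}$. In particular, the linear lower bound for directed exploration disappears once the planner may read a small constant fraction more vertices than the robot has served. In undirected graphs with a random start, the expected loss can be made arbitrarily small, even with small computational delay.

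Three questions remain. For constant lookahead $L>1$, the optimal directed ratio lies between $\Omega(\log n)$ and $O(\log^2n)$. Our directed algorithms may also spend polynomial time between two outputs, and we do not know whether polylogarithmic delay allows similar ratios on graphs of bounded degree. Finally, it would be useful to know whether a free choice of the start, or access to incoming edges, changes the directed tradeoff.
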